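\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathcal B}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Short Proof of the Homogenization of Norm and Time Optimal\\
Null Controls for the One-Dimensional Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Dirichlet heat equation on an interval, with a rapidly oscillating periodic coefficient bounded above and below by positive constants, and with a pointwise bounded control acting on a subinterval. B\'arcena-Petisco and Tucsnak proved that the norm-optimal and time-optimal null controls are unique and bang-bang, and that they converge, together with the optimal values, to those of the homogenized equation.

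We give a short self-contained proof of these results. Uniform observability follows from Taylor's formula applied to one time average of the solution. One compactness lemma for the dual problem then shows that each optimal control is a multiple of the sign of an uncontrolled solution, and lets us pass to the limit in this formula. No spectral inequality, observability from measurable sets or homogenization error estimate is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a nonempty open interval $I\subset(0,1)$, an initial state $z_0\in L^2(0,1)\setminus\{0\}$, and a measurable $1$-periodic function $a$ satisfying
\begin{equation}\label{eq:ell}
K^{-1}\leqslant a(x)\leqslant K\qquad\text{for almost every }x,
\end{equation}
where $K\geqslant1$. Put
\[
a_\varepsilon(x)=a\Big(\frac x\varepsilon\Big)\quad(\varepsilon>0),
\qquad
a_0=\Big(\int_0^1\frac{{\rm d}y}{a(y)}\Big)^{-1}.
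\]
For $\varepsilon\geqslant0$ we study the system
\begin{equation}\label{eq:heat}
\left\{
\begin{aligned}
&\partial_tz-\partial_x(a_\varepsilon\partial_xz)=\chi_Iu&&(t>0,\ x\in(0,1)),\\
&z(t,0)=z(t,1)=0&&(t>0),\\
&z(0,\cdot)=z_0,
\end{aligned}\right.
\end{equation}
the case $\varepsilon=0$ being the homogenized one. Write $Q_\tau=(0,\tau)\times I$, and call $u\in L^\infty(Q_\tau)$ a \emph{null control in time $\tau$} if the solution of \eqref{eq:heat} satisfies $z(\tau,\cdot)=0$. Given $\tau>0$, the norm-optimal problem is
\begin{equation}\label{eq:NP}
N_\varepsilon(\tau)=\inf\big\{\|u\|_{L^\infty(Q_\tau)}:\ u\text{ is a null control in time }\tau\big\}.
\end{equation}
Given $M>0$, the time-optimal problem is
\begin{equation}\label{eq:TP}
\tau_\varepsilon^*(M)=\inf\big\{\tau>0:\ \text{some null control in time $\tau$ has }\|u\|_{L^\infty(Q_\tau)}\leqslant M\big\}.
\end{equation}

We give a new proof of the two main theorems of B\'arcena-Petisco and Tucsnak \cite{BT}. The first one deals with \eqref{eq:NP}.

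\begin{theorem}\label{th:norm}
Let $\tau>0$. For each $\varepsilon\geqslant0$, exactly one control $u_\varepsilon^\tau$ attains the infimum in \eqref{eq:NP}, and $|u_\varepsilon^\tau|=N_\varepsilon(\tau)$ almost everywhere in $Q_\tau$. As $\varepsilon\to0$, we have $N_\varepsilon(\tau)\to N_0(\tau)$, and $u_\varepsilon^\tau\to u_0^\tau$ weakly-$*$ in $L^\infty(Q_\tau)$ and strongly in $L^p(Q_\tau)$ for all $1\leqslant p<\infty$.
\end{theorem}

The second one is its counterpart for \eqref{eq:TP}.

\begin{theorem}\label{th:time}
Let $M>0$. For each $\varepsilon\geqslant0$, problem \eqref{eq:TP} has exactly one optimal control $u_\varepsilon^*(M)$, and $|u_\varepsilon^*(M)|=M$ almost everywhere in $Q_{\tau_\varepsilon^*(M)}$. All the times $\tau^*_\varepsilon(M)$ are bounded by a number $\widehat\tau$ that depends only on $M$, $|I|$, $K$ and $\|z_0\|_{L^2(0,1)}$. As $\varepsilon\to0$, we have $\tau_\varepsilon^*(M)\to\tau_0^*(M)$ and, with the controls extended by zero, $u_\varepsilon^*(M)\to u_0^*(M)$ weakly-$*$ in $L^\infty(Q_{\widehat\tau})$ and strongly in $L^p(Q_{\widehat\tau})$ for all $1\leqslant p<\infty$.
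\end{theorem}

Homogenization of null controls for the one-dimensional heat equation goes back to L\'opez and Zuazua \cite{LZ}, who worked with $L^2$ controls. Tucsnak, Wang and Wu \cite{TWW} treated time-optimal controls bounded in $L^\infty(0,\infty;L^2)$, with a ball as target. For pointwise constraints and the target $\{0\}$, the only earlier proof we know is that of \cite{BT}. It starts from a spectral inequality of Zhu \cite{Zhu}, which rests on propagation of smallness for elliptic equations in the plane. Interpolation and a telescoping series turn this into observability from measurable space--time sets. The abstract theory of \cite{Tuc} then provides existence, uniqueness, the bang-bang property and continuity in $\tau$. Convergence is obtained from the error estimates of Meshkova and Suslina \cite{MS} and a correction of the control on a short final interval.

Null controllability for measurable coefficients in one dimension is due to Alessandrini and Escauriaza \cite{AlE}, and Apraiz and Escauriaza \cite{ApE} obtained bounded controls on measurable sets. Martin, Rosier and Rouchon \cite{MRR} gave a constructive proof of null controllability by the flatness approach, solving the equation in the $x$ direction with data of Gevrey order less than $2$ in time. Our proof of observability is a dual form of that idea. Integrating a solution against a kernel that is flat at both ends of the time interval is also the basis of the transmutation method of Ervedoza and Zuazua \cite{EZ}.

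Sign formulas for controls of least $L^\infty$ norm are classical in approximate controllability; see Fabre, Puel and Zuazua \cite{FPZ}. For the target $\{0\}$ one has to allow adjoint states that may be singular at one end of the time interval. Wang, Xu and Zhang \cite{WXZ} developed this approach for constraints in $L^p(0,\tau;L^2)$, and our Lemmas \ref{lem:dual} and \ref{lem:compact} adapt their duality and compactness arguments to pointwise constraints and varying coefficients. The reduction of \eqref{eq:TP} to \eqref{eq:NP} is standard \cite{WZ}, and we deduce the convergence of the optimal times from that of the optimal norms as in \cite{BT}.

The contribution of this paper is a proof that needs none of the results just cited. Two observations make it short. First, observability on the cylinder $Q_\tau$ follows from Taylor's formula for a single time average of the solution. Second, nothing more than the cylinder is needed. Indeed, this estimate makes the constraint sets of the dual problems compact, jointly in $(\varepsilon,\tau)$, which leads to the formula
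\[
u_\varepsilon^\tau(t,x)=-N_\varepsilon(\tau)\sgn\varphi(\tau-t,x),
\]
where $\varphi$ solves the uncontrolled equation and vanishes only on a null set. Uniqueness, the bang-bang property, continuity in $\tau$ and convergence as $\varepsilon\to0$ are all read off from this formula and the same compactness. We do not recover the auxiliary results of \cite{BT} on measurable observation sets and on the cost of fast controls, which are not part of the two theorems.

Section \ref{sec:obs} proves the observability estimate and Section \ref{sec:dual} sets up the dual problem. Theorem \ref{th:norm} is proved in Section \ref{sec:norm} and Theorem \ref{th:time} in Section \ref{sec:time}.

Throughout, $X=L^2(0,1)$, with real or complex scalars, norm $\|\cdot\|$ and inner product $\langle f,g\rangle=\int_0^1f\overline g$. We write $\|\cdot\|_\infty$ for the norm of $C[0,1]$, and $\sgn\zeta=\zeta/|\zeta|$ for $\zeta\neq0$.

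\section{An observability estimate for rough coefficients}\label{sec:obs}

In this section and the next, $a$ is any measurable function on $(0,1)$ satisfying \eqref{eq:ell}. Let
\[
Av=-(av')',\qquad \mathcal D(A)=\{v\in H_0^1(0,1):\ av'\in H^1(0,1)\},\qquad \T_t=e^{-tA}.
\]
The operator $A$ is self-adjoint and has an orthonormal basis $(e_k)_{k\geqslant1}$ of eigenfunctions, with eigenvalues $\lambda_1\leqslant\lambda_2\leqslant\cdots$. The min--max principle and the identity $\int_0^1a|e_k'|^2=\lambda_k$ give
\begin{equation}\label{eq:eig}
\lambda_k\geqslant\pi^2k^2/K,\qquad \|e_k\|_\infty\leqslant\|e_k'\|\leqslant(K\lambda_k)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $w$ be a finite linear combination of the $e_k$, and set $v_{2j}=A^jw$ and $v_{2j+1}=av_{2j}'$ for $j\geqslant0$. Then
\begin{align}
\|w\|_\infty&\leqslant\sum_{j=0}^\infty\frac{K^j}{j!}|v_j(y)|&&(y\in[0,1]),\label{eq:taylor}\\
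|v_{2j+1}(y)|&\leqslant\frac{4K}{|I|^2}\|v_{2j}\|_{L^1(I)}+\|v_{2j+2}\|_{L^1(I)}&&(y\in I).\label{eq:odd}
\end{align}
\end{lemma}

\begin{proof}
We have $v_{2j}'=v_{2j+1}/a$ and $v_{2j+1}'=-v_{2j+2}$. So every $v_j$ is Lipschitz, and
\[
|v_j(x)|\leqslant|v_j(y)|+K\Big|\int_y^x|v_{j+1}(\xi)|\dd\xi\Big|\qquad(x,y\in[0,1]).
\]
Iterating this $n$ times gives
\[
|w(x)|\leqslant\sum_{j<n}\frac{(K|x-y|)^j}{j!}|v_j(y)|+\frac{(K|x-y|)^n}{n!}\|v_n\|_\infty .
\]
Only finitely many eigenvalues occur in $w$, so $\|v_n\|_\infty$ grows at most geometrically and the last term tends to zero. This proves \eqref{eq:taylor}.

Let $\theta(x)$ be the distance from $x$ to $\partial I$. Integration by parts gives
\[
v_{2j+1}(y)\int_I\frac\theta a\dd x=-\int_I\theta'v_{2j}\dd x+\int_I\frac{\theta(x)}{a(x)}\big(v_{2j+1}(y)-v_{2j+1}(x)\big)\dd x .
\]
Here $|\theta'|\leqslant1$, $|v_{2j+1}(y)-v_{2j+1}(x)|\leqslant\|v_{2j+2}\|_{L^1(I)}$ and $\int_I\theta/a\geqslant|I|^2/(4K)$. Dividing by $\int_I\theta/a$ yields \eqref{eq:odd}.
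\end{proof}

\begin{proposition}\label{prop:obs}
For each $\tau>0$ there is a constant $C_\tau$, depending only on $\tau$, $K$ and $|I|$, such that
\begin{equation}\label{eq:obs}
\|\T_\tau f\|\leqslant C_\tau\|\T_\cdot f\|_{L^1(Q_\tau)}\qquad(f\in X).
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1. A weight.} Let $\rho(t)=c\exp(-t^{-2}-(\tau-t)^{-2})$, with $c=c(\tau)$ chosen so that $\int_0^\tau\rho=1$. We recall the usual bound on its derivatives. Let $t\in(0,\tau)$ and $d=\min\{t,\tau-t\}$. On the circle $|\zeta-t|=d/2$, both $\zeta$ and $\tau-\zeta$ have argument in $[-\pi/6,\pi/6]$, and one of them has modulus at most $3d/2$. Hence $|\rho(\zeta)|\leqslant ce^{-s}$ there, where $s=2/(9d^2)$. Cauchy's estimate and the inequality $(2s)^j\leqslant j!\,e^{2s}$ give
\begin{equation}\label{eq:gevrey}
|\rho^{(j)}(t)|\leqslant c\,j!\,(18s)^{j/2}e^{-s}\leqslant c\,3^j(j!)^{3/2}.
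\end{equation}
The middle term also shows that each $\rho^{(j)}$ tends to zero at $0$ and at $\tau$.

\textit{Step 2. The time average.} By density we may assume that $f$ is a finite linear combination of the $e_k$. Put
\[
J=\|\T_\cdot f\|_{L^1(Q_\tau)},\qquad w=\int_0^\tau\rho(t)\T_tf\dd t .
\]
Since $\int_0^\tau\rho(t)e^{-\lambda_kt}\dd t\geqslant e^{-\lambda_k\tau}$ for all $k$, we have $\|\T_\tau f\|\leqslant\|w\|\leqslant\|w\|_\infty$. Since $A\T_tf=-\partial_t\T_tf$, integration by parts gives
\[
v_{2j}=A^jw=\int_0^\tau\rho^{(j)}(t)\T_tf\dd t .
\]
Thus $\|v_{2j}\|_{L^1(I)}\leqslant c\,3^j(j!)^{3/2}J$ by \eqref{eq:gevrey}, and then by \eqref{eq:odd}
\[
\|v_{2j}\|_{L^1(I)}+\|v_{2j+1}\|_{L^1(I)}\leqslant C\,3^j\big((j+1)!\big)^{3/2}J,\qquad C=C(\tau,K,|I|).
\]
Integrating \eqref{eq:taylor} over $y\in I$, we obtain
\[
|I|\,\|\T_\tau f\|\leqslant CJ\sum_{j=0}^\infty\frac{K^{2j+1}3^j\big((j+1)!\big)^{3/2}}{(2j)!},
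\]
and the series converges by the ratio test.
\end{proof}

\section{Duality for norm-optimal controls}\label{sec:dual}

Fix $\tau>0$, and let $N(\tau)$ be the value \eqref{eq:NP} for the coefficient $a$. By Duhamel's formula and self-adjointness, $u\in L^\infty(Q_\tau)$ is a null control if and only if
\begin{equation}\label{eq:pair}
\langle z_0,\varphi(\tau)\rangle=-\int_{Q_\tau}u(\tau-t,x)\overline{\varphi(t,x)}\dd x\dd t
\end{equation}
for all $\varphi=\T_\cdot f$ with $f\in X$. We shall also test against solutions that may have no value at $t=0$. Let $\B^\tau$ be the set of maps $\varphi:(0,\infty)\to X$ such that
\[
\varphi(t+s)=\T_t\varphi(s)\quad(t,s>0),\qquad \|\varphi\|_{L^1(Q_\tau)}\leqslant1 .
\]
Applying \eqref{eq:obs} in time $s/2$ to $f=\varphi(s/2)$ gives
\begin{equation}\label{eq:bound}
\|\varphi(s)\|\leqslant C_{s/2}\qquad(\varphi\in\B^\tau,\ 0<s\leqslant\tau).
\end{equation}

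\begin{lemma}\label{lem:dual}
A norm-optimal control exists. The value $N(\tau)$ is positive, and it is the least constant $\nu$ such that
\begin{equation}\label{eq:nu}
|\langle z_0,\T_\tau f\rangle|\leqslant\nu\,\|\T_\cdot f\|_{L^1(Q_\tau)}\qquad(f\in X).
\end{equation}
Moreover, \eqref{eq:pair} holds for every null control $u$ and every $\varphi\in\B^\tau$, and
\begin{equation}\label{eq:sup}
N(\tau)=\sup_{\varphi\in\B^\tau}|\langle z_0,\varphi(\tau)\rangle| .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:obs}, the map $(\T_\cdot f)|_{Q_\tau}\mapsto\langle z_0,\T_\tau f\rangle$ is a well-defined, bounded, conjugate-linear functional on a subspace of $L^1(Q_\tau)$. Its norm is the least $\nu$ in \eqref{eq:nu}, which is positive because $\langle z_0,\T_\tau z_0\rangle>0$. By \eqref{eq:pair}, the null controls are, up to sign and time reversal, exactly the bounded extensions of this functional to $L^1(Q_\tau)$. The Hahn--Banach theorem provides an extension of the same norm. This proves the first two assertions.

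Let $u$ be a null control and $\varphi\in\B^\tau$. For $\delta>0$, identity \eqref{eq:pair} holds for $\varphi(\cdot+\delta)=\T_\cdot\varphi(\delta)$. Now $\varphi\in L^1(Q_{\tau+1})$, because $\|\varphi(t)\|$ is nonincreasing, and translations are continuous in $L^1$. Letting $\delta\to0$ gives \eqref{eq:pair} for $\varphi$. Taking $u$ optimal, we see that the supremum in \eqref{eq:sup} is at most $N(\tau)$. The functions $\T_\cdot f$ in $\B^\tau$ give the reverse inequality.
\end{proof}

Call $\varphi\in\B^\tau$ \emph{extremal} if $\langle z_0,\varphi(\tau)\rangle=N(\tau)$.

\begin{lemma}\label{lem:sign}
If $\varphi\in\B^\tau$ is extremal, then $\varphi\neq0$ almost everywhere in $Q_\tau$, and every norm-optimal control satisfies
\begin{equation}\label{eq:sign}
u(t,x)=-N(\tau)\sgn\varphi(\tau-t,x)\qquad\text{for almost every }(t,x)\in Q_\tau .
\end{equation}
\end{lemma}

\begin{proof}
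We have $\varphi(t)=\sum_kc_ke^{-\lambda_kt}e_k$, where $|c_k|\leqslant e^{\lambda_ks}\|\varphi(s)\|$ for every $s>0$. By \eqref{eq:eig}, $\sum_k|c_k|e^{-\lambda_kt}\|e_k\|_\infty<\infty$ for all $t>0$. So $\varphi(\cdot,x)$ is analytic on $(0,\infty)$ for each $x$. Since $N(\tau)>0$, some $c_k$ is nonzero. If $\lambda$ is the least eigenvalue with a nonzero coefficient, then
\[
e^{\lambda t}\varphi(t,x)\longrightarrow w(x):=\sum_{\lambda_k=\lambda}c_ke_k(x)\qquad(t\to\infty).
\]
The eigenfunction $w$ has finitely many zeros. Indeed, suppose that zeros $x_n\neq y$ converge to $y$. In the notation of Lemma \ref{lem:taylor}, $v_0(y)=0$ and $\int_y^{x_n}v_1/a=0$. As $v_1$ is continuous and $a>0$, this forces $v_1(y)=0$. Since $Aw=\lambda w$, all the $v_j(y)$ vanish, and \eqref{eq:taylor} gives $w=0$, a contradiction.

Hence, for all but finitely many $x$, the analytic function $\varphi(\cdot,x)$ is not identically zero and has at most countably many zeros. By Fubini's theorem, $\varphi\neq0$ almost everywhere.

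If $u$ is optimal, then \eqref{eq:pair} and $\|\varphi\|_{L^1(Q_\tau)}\leqslant1$ give
\[
\int_{Q_\tau}\Big(N(\tau)|\varphi(t,x)|+\re\big(u(\tau-t,x)\overline{\varphi(t,x)}\big)\Big)\dd x\dd t\leqslant N(\tau)-N(\tau)=0 .
\]
Because $|u|\leqslant N(\tau)$, the integrand is nonnegative. It therefore vanishes almost everywhere, which gives \eqref{eq:sign}.
\end{proof}

\section{Convergence of norm-optimal controls}\label{sec:norm}

Each $a_\varepsilon$, $\varepsilon\geqslant0$, satisfies \eqref{eq:ell}, so the preceding results apply to it with constants $C_\tau$ independent of $\varepsilon$. We write $A_\varepsilon$, $\T_t^\varepsilon$ and $\B_\varepsilon^\tau$ for the corresponding objects, and we put $P=[0,\infty)\times(0,\infty)$.

\subsection{Convergence of the semigroups}

In one dimension, homogenization can be read off from the classical formula for the Green function.

\begin{lemma}\label{lem:semigroup}
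For $(\varepsilon,t)\in P$, the operator $\T_t^\varepsilon:X\to C[0,1]$ is compact, and it depends continuously on $(\varepsilon,t)$ in the norm of $\mathcal L(X,C[0,1])$.
\end{lemma}

\begin{proof}
Let $b_\varepsilon(x)=\int_0^x{\rm d}y/a_\varepsilon(y)$. Then $b_0(x)=x/a_0$ and, for $\varepsilon>0$,
\[
b_\varepsilon(x)=\frac x{a_0}+\varepsilon\beta\Big(\frac x\varepsilon\Big),\qquad
\beta(y)=\int_0^y\Big(\frac1{a(\xi)}-\frac1{a_0}\Big)\dd\xi .
\]
The function $\beta$ is continuous and periodic, so $\varepsilon\mapsto b_\varepsilon$ is continuous from $[0,\infty)$ to $C[0,1]$. Direct differentiation shows that $R_\varepsilon=A_\varepsilon^{-1}$ is the integral operator with the continuous kernel
\[
G_\varepsilon(x,y)=b_\varepsilon(\min\{x,y\})-\frac{b_\varepsilon(x)b_\varepsilon(y)}{b_\varepsilon(1)} .
\]
Hence $R_\varepsilon:X\to C[0,1]$ is compact and norm continuous in $\varepsilon\geqslant0$.

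On $X$, the operators $R_\varepsilon$ are self-adjoint with spectrum in $[0,K]$. So $\varepsilon\mapsto F(R_\varepsilon)\in\mathcal L(X)$ is norm continuous for every polynomial $F$ and, by Weierstrass' theorem, for every $F\in C[0,K]$. Finally,
\[
\T_t^\varepsilon=R_\varepsilon F_t(R_\varepsilon),\qquad F_t(r)=r^{-1}e^{-t/r},\quad F_t(0)=0,
\]
and $t\mapsto F_t$ is continuous from $(0,\infty)$ to $C[0,K]$.
\end{proof}

\subsection{Compactness in the dual problem}

\begin{lemma}\label{lem:compact}
Let $(\varepsilon_n,\tau_n)\to(\varepsilon,\tau)$ in $P$ and $\varphi_n\in\B_{\varepsilon_n}^{\tau_n}$. There are a subsequence and $\varphi\in\B_\varepsilon^\tau$ such that, along this subsequence, $\varphi_n(t_n)\to\varphi(t)$ in $C[0,1]$ whenever $t_n\to t>0$.
\end{lemma}

\begin{proof}
Choose $s_k\downarrow0$ with $s_1\leqslant\inf_n\tau_n$. By \eqref{eq:bound} and a diagonal extraction, we may assume that, for each $k$, $\varphi_n(s_k)$ converges weakly in $X$ to some $g_k$. If $t_n\to t>s_k$, then Lemma \ref{lem:semigroup} gives
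\[
\varphi_n(t_n)=\T^{\varepsilon_n}_{t_n-s_k}\varphi_n(s_k)\longrightarrow\T^\varepsilon_{t-s_k}g_k\qquad\text{in }C[0,1].
\]
The limit is therefore the same for all $k$ with $s_k<t$; call it $\varphi(t)$. The formula for the limit shows that $\varphi(t+s)=\T_t^\varepsilon\varphi(s)$, and Fatou's lemma gives $\|\varphi\|_{L^1(Q_\tau)}\leqslant1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:norm}}

Theorem \ref{th:norm} is the case $\tau_n=\tau$, $\varepsilon_n\to0$ of the next proposition. From now on, controls are extended by zero to $Q_\infty=(0,\infty)\times I$.

\begin{proposition}\label{prop:main}
For each $(\varepsilon,\tau)\in P$, the norm-optimal control $u_\varepsilon^\tau$ is unique, and $|u_\varepsilon^\tau|=N_\varepsilon(\tau)$ almost everywhere in $Q_\tau$. If $(\varepsilon_n,\tau_n)\to(\varepsilon,\tau)$ in $P$, then $N_{\varepsilon_n}(\tau_n)\to N_\varepsilon(\tau)$, and $u_{\varepsilon_n}^{\tau_n}\to u_\varepsilon^\tau$ weakly-$*$ in $L^\infty(Q_\infty)$ and strongly in $L^p(Q_\infty)$ for all $1\leqslant p<\infty$.
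\end{proposition}

\begin{proof}
\textit{Step 1. Uniqueness and the bang-bang property.} By \eqref{eq:sup}, after multiplying by scalars of modulus one, there are $\varphi_n\in\B_\varepsilon^\tau$ with $\langle z_0,\varphi_n(\tau)\rangle\to N_\varepsilon(\tau)$. Lemma \ref{lem:compact}, with constant parameters, yields an extremal element of $\B_\varepsilon^\tau$. Both claims now follow from \eqref{eq:sign}.

\textit{Step 2. Convergence.} The proposed limits do not depend on the subsequence, so it suffices to prove convergence along a subsequence of any given sequence. Choose extremal $\varphi_n\in\B_{\varepsilon_n}^{\tau_n}$, and let $\varphi\in\B_\varepsilon^\tau$ be a limit given by Lemma \ref{lem:compact}. Then
\[
N_n:=N_{\varepsilon_n}(\tau_n)=\langle z_0,\varphi_n(\tau_n)\rangle\longrightarrow\nu:=\langle z_0,\varphi(\tau)\rangle,
\]
and $\nu\leqslant N_\varepsilon(\tau)$ by \eqref{eq:sup}. On the other hand, for each $f\in X$,
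\[
|\langle z_0,\T^{\varepsilon_n}_{\tau_n}f\rangle|\leqslant N_n\|\T^{\varepsilon_n}_\cdot f\|_{L^1(Q_{\tau_n})} .
\]
We can pass to the limit here by Lemma \ref{lem:semigroup} and dominated convergence, since $\|\T_t^{\varepsilon_n}f\|_{L^1(I)}\leqslant\|f\|$. Thus $\nu$ satisfies \eqref{eq:nu} for $\T^\varepsilon$, and so $\nu\geqslant N_\varepsilon(\tau)$. We conclude that $N_n\to N_\varepsilon(\tau)$ and that $\varphi$ is extremal.

By Lemma \ref{lem:sign}, for almost every $(t,x)\in Q_\tau$ we have $\varphi(\tau-t,x)\neq0$, and hence
\[
u_{\varepsilon_n}^{\tau_n}(t,x)=-N_n\sgn\varphi_n(\tau_n-t,x)\longrightarrow-N_\varepsilon(\tau)\sgn\varphi(\tau-t,x)=u_\varepsilon^\tau(t,x).
\]
For $t>\tau$, the controls vanish when $n$ is large. They are uniformly bounded and supported in a common bounded set, so dominated convergence gives both the weak-$*$ and the strong convergence.
\end{proof}

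\section{Proof of Theorem \ref{th:time}}\label{sec:time}

We first invert the function $N_\varepsilon$.

\begin{lemma}\label{lem:N}
For each $\varepsilon\geqslant0$, the function $N_\varepsilon$ is a strictly decreasing bijection of $(0,\infty)$ onto itself, and
\begin{equation}\label{eq:decay}
N_\varepsilon(\tau)\leqslant C_1\|z_0\|e^{-\pi^2(\tau-1)/K}\qquad(\tau\geqslant1),
\end{equation}
where $C_1$ is the constant of Proposition \ref{prop:obs} for the time $1$.
\end{lemma}

\begin{proof}
The function $N_\varepsilon$ is positive by Lemma \ref{lem:dual} and continuous by Proposition \ref{prop:main}. If $\tau<\tau'$, then $u_\varepsilon^\tau$ is a null control in time $\tau'$ that vanishes for $t>\tau$. It is not bang-bang on $Q_{\tau'}$, hence not optimal, and so $N_\varepsilon(\tau')<N_\varepsilon(\tau)$.

Taking $f=z_0$ in \eqref{eq:nu} gives $\|\T_{\tau/2}^\varepsilon z_0\|^2\leqslant\tau N_\varepsilon(\tau)\|z_0\|$, so $N_\varepsilon(\tau)\to\infty$ as $\tau\to0$. For $\tau\geqslant1$, estimates \eqref{eq:eig} and \eqref{eq:obs} give
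\[
\|\T_\tau^\varepsilon f\|\leqslant e^{-\pi^2(\tau-1)/K}\|\T_1^\varepsilon f\|\leqslant C_1e^{-\pi^2(\tau-1)/K}\|\T_\cdot^\varepsilon f\|_{L^1(Q_\tau)} .
\]
By Lemma \ref{lem:dual} this proves \eqref{eq:decay}, and in particular $N_\varepsilon(\tau)\to0$ as $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:time}]
The infimum in \eqref{eq:NP} is attained, so a time $\tau$ is admissible in \eqref{eq:TP} exactly when $N_\varepsilon(\tau)\leqslant M$. By Lemma \ref{lem:N}, the least such time is
\[
\tau_\varepsilon:=\tau_\varepsilon^*(M)=N_\varepsilon^{-1}(M).
\]
The time-optimal controls are the null controls in time $\tau_\varepsilon$ of norm at most $M=N_\varepsilon(\tau_\varepsilon)$. By Proposition \ref{prop:main} there is exactly one, namely $u_\varepsilon^*(M)=u_\varepsilon^{\tau_\varepsilon}$, and its modulus is $M$ almost everywhere in $Q_{\tau_\varepsilon}$. By \eqref{eq:decay},
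\[
\tau_\varepsilon\leqslant\widehat\tau:=1+\frac K{\pi^2}\log\Big(1+\frac{C_1\|z_0\|}M\Big),
\]
and $\widehat\tau$ depends only on $M$, $|I|$, $K$ and $\|z_0\|$.

For $0<\delta<\tau_0$ we have $N_0(\tau_0-\delta)>M>N_0(\tau_0+\delta)$. By Theorem \ref{th:norm}, the same inequalities hold for $N_\varepsilon$ when $\varepsilon$ is small, and then $|\tau_\varepsilon-\tau_0|<\delta$. Hence $(\varepsilon,\tau_\varepsilon)\to(0,\tau_0)$, and Proposition \ref{prop:main} gives the convergence of $u_\varepsilon^*(M)=u_\varepsilon^{\tau_\varepsilon}$ to $u_0^{\tau_0}=u_0^*(M)$ in the stated topologies.
\end{proof}

\end{document}
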